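# A Short Proof of the Representer Theorem for Manifold Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Representer theorem of Belkin, Niyogi and Sindhwani, which writes the solution of manifold regularization with a known marginal as a finite kernel expansion plus a kernel integral. One orthogonal projection gives existence, and one inner product, computed in two ways, gives the representation with an explicit density. No spectral theory, Sobolev embedding or differentiability of the loss is needed. The original proof uses an $L^2$ adjoint of the penalty operator, whose existence is not among the stated hypotheses. We make this assumption explicit, show by example that the statement is false without it, and prove a formula that holds for every bounded penalty operator. We also treat the manifold and empirical cases.

## 1. Introduction

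In this paper we revisit the main theoretical result of Belkin, Niyogi and Sindhwani (2006), hereafter BNS. They learn a function in a Reproducing Kernel Hilbert Space (RKHS) by minimizing a loss on labeled examples plus two penalties: the RKHS norm, and an intrinsic term determined by the marginal distribution. Their Representer theorem (Theorem 1 of BNS, made precise as Theorem 7) says that a minimizer exists, and that it is a combination of kernels at the labeled points plus an integral of kernels against the marginal.

The main points of this paper are as follows.

1. Existence and representation both follow from one short argument, Lemma 3. Its only tools are the Riesz theorem and projection onto a finite dimensional subspace.

2. The loss is never differentiated. The hinge loss and nonconvex losses are therefore covered directly, with no passage to a limit.

3. The statement in BNS assumes only that the penalty operator $D$ is bounded, but the proof also uses an adjoint $D^*$ for the $L^2$ inner product. We prove the theorem whenever that adjoint is defined at the minimizer, which is all that the original proof uses. Without this condition the statement is false (Proposition 6). Existence and a corrected formula hold under boundedness alone.

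Merging the two penalties into one inner product is an idea we take from Sindhwani et al. (2005); it also appears in Saitoh (2007). Our contribution is to use it to obtain the integral representation directly. Earlier work is discussed in Section 4.

### 1.1 The Significance of the Integral Term

The usual orthogonality argument places the minimizer in the *closed* span of the kernels centered at the labeled points and on the support of the marginal. The theorem says more, because a limit of kernel integrals need not be a kernel integral. BNS bridge this gap by expanding the minimizer in eigenfunctions of an integral operator and checking the decay of the coefficients. In our proof the gap never opens: the integral in the conclusion is the one that defines the penalty.

### 1.2 Outline of the Paper

Section 2 states the theorems. Section 3 proves them, verifies their hypotheses on manifolds, and gives the counterexample. Section 4 compares the argument with earlier ones, and Section 5 concludes.

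## 2. The Framework

### 2.1 Background

Let $K$ be a continuous positive semi-definite kernel on a compact space $X$, and let $\mathcal H_K$ be its real RKHS. We write $K_x=K(x,\cdot)$, so that $\langle f,K_x\rangle_K=f(x)$.

The marginal is a Borel probability measure $\mu$, concentrated on its support $\mathcal M\subset X$. The inner product of $L^2_\mu$ is denoted by $\langle\cdot,\cdot\rangle_\mu$. Functions in $\mathcal H_K$ are continuous, and $|f(x)|\le\kappa\|f\|_K$ with $\kappa^2=\max_x K(x,x)$. Hence $\|f\|_\mu\le\kappa\|f\|_K$.

Given labeled examples $(x_i,y_i)$, $i=1,\dots,l$, a real-valued loss $V$, and parameters $\gamma_A>0$, $\gamma_I\ge0$, the problem is to minimize

$$F(f)=\frac1l\sum_{i=1}^l V(x_i,y_i,f(x_i))+\gamma_A\|f\|_K^2+\gamma_I\|f\|_I^2 \tag{1}$$

over $\mathcal H_K$. Here $\|f\|_I^2\ge0$ is the intrinsic penalty.

We call $V$ *admissible* if each function $V(x_i,y_i,\cdot)$ is lower semicontinuous and bounded below. The squared and hinge losses are admissible.

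### 2.2 Known Marginal

Let $\mathcal S$ be the closure in $\mathcal H_K$ of $\operatorname{span}\{K_z:z\in\mathcal M\}$. As in BNS, the penalty depends only on the restriction of $f$ to $\mathcal M$, and

$$\|f\|_I^2=\langle f,Df\rangle_\mu\qquad(f\in\mathcal S) \tag{2}$$

for a bounded linear operator $D:\mathcal S\to L^2_\mu$. We say that $D^*f$ *exists* if there is a function $D^*f\in L^2_\mu$ such that

$$\langle f,Dg\rangle_\mu=\langle D^*f,g\rangle_\mu\qquad(g\in\mathcal S). \tag{3}$$

This holds for every $f$ if $D$ is symmetric, if $D$ is bounded for the $L^2_\mu$ norm, or if $D$ is a differential operator on a closed manifold (Section 3.3).

Let $\Pi$ be the orthogonal projection onto $\mathcal S$. For $z\in\mathcal M$ the function $f-\Pi f$ is orthogonal to $K_z$, so $f=\Pi f$ on $\mathcal M$. We extend $D$ by setting $Df=D\Pi f$. Then (2) holds for all $f\in\mathcal H_K$, and (3) extends to all $g\in\mathcal H_K$.

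**Theorem 1** *Let the intrinsic penalty be given by (2), with $D$ bounded.*

*(a) If $V$ is admissible, then $F$ has a minimizer. It is unique if $V$ is also convex in its last argument.*

*(b) For any loss $V$ and any minimizer $f^*$, there are $\alpha_1,\dots,\alpha_l\in\mathbb R$ such that, for all $x\in X$,*

$$f^*(x)=\sum_{i=1}^l\alpha_iK(x_i,x)-\frac{\gamma_I}{2\gamma_A}\Big(\langle Df^*,K_x\rangle_\mu+\langle f^*,DK_x\rangle_\mu\Big). \tag{4}$$

*(c) If $D^*f^*$ exists, then for all $x\in X$,*

$$f^*(x)=\sum_{i=1}^l\alpha_iK(x_i,x)+\int_{\mathcal M}\alpha(z)K(x,z)\,d\mu(z), \tag{5}$$

*where $\alpha=-\frac{\gamma_I}{2\gamma_A}(Df^*+D^*f^*)\in L^2_\mu$.*

Parts (a) and (c) are the theorem of BNS, with the assumptions used in its proof written out.

**Remark 1:** Existence requires some condition on the loss. Take $l=1$ and $K(x_1,x_1)>0$, and let the loss be $1$ if $f(x_1)\le0$ and $0$ otherwise. Then $F(tK_{x_1})\to0$ as $t\downarrow0$, but $F$ is positive everywhere. The existence argument of BNS uses a continuous nonnegative loss, and every such loss is admissible.

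**Remark 2:** Part (b) locates the only possible obstruction to (5). When $\gamma_I>0$, a minimizer has the form (5), for some coefficients and some density in $L^2_\mu$, if and only if the function $x\mapsto\langle f^*,DK_x\rangle_\mu$ has that form.

### 2.3 Unknown Marginal

If only unlabeled examples $x_{l+1},\dots,x_{l+u}$ are available, BNS use the penalty

$$\|f\|_I^2=\frac{\mathbf f^TL\mathbf f}{(l+u)^2},\qquad \mathbf f=[f(x_1),\dots,f(x_{l+u})]^T, \tag{6}$$

where $L$ is a graph Laplacian. We need only that $L$ is symmetric and positive semi-definite. Their second Representer theorem will follow from the same lemma as the first.

**Theorem 2** *With the penalty (6), every minimizer of $F$ has the form $f^*(x)=\sum_{i=1}^{l+u}\alpha_iK(x_i,x)$. A minimizer exists if $V$ is admissible.*

## 3. Proofs and Further Results

### 3.1 The Basic Identity

**Lemma 3** *Suppose that $\|f\|_I^2=\langle f,f\rangle_I$ for a symmetric bilinear form on $\mathcal H_K$ with $0\le\langle f,f\rangle_I\le C\|f\|_K^2$. If $V$ is admissible, then $F$ has a minimizer. For any $V$, every minimizer satisfies*

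$$f^*(x)=\sum_{i=1}^l\alpha_iK(x_i,x)-\frac{\gamma_I}{\gamma_A}\langle f^*,K_x\rangle_I\qquad(x\in X) \tag{7}$$

*for some real numbers $\alpha_i$.*

**Proof** The inner product

$$[f,g]=\gamma_A\langle f,g\rangle_K+\gamma_I\langle f,g\rangle_I$$

induces a norm equivalent to $\|\cdot\|_K$. By the Riesz theorem there are $k_i\in\mathcal H_K$ with $[k_i,g]=g(x_i)$ for all $g$. Let $E=\operatorname{span}\{k_1,\dots,k_l\}$.

Write any $f$ as $p+q$, with $p\in E$ and $q$ orthogonal to $E$ for $[\cdot,\cdot]$. Then $q(x_i)=[k_i,q]=0$, so

$$F(f)=F(p)+[q,q].$$

Thus $F$ has the same minimizers on $\mathcal H_K$ as on the finite dimensional space $E$. If $V$ is admissible, then $F$ is lower semicontinuous on $E$ and tends to infinity with the norm, so it attains its minimum.

Now write a minimizer as $f^*=\gamma_A\sum_i\alpha_ik_i$, and compute $[f^*,K_x]$ in two ways:

$$\gamma_Af^*(x)+\gamma_I\langle f^*,K_x\rangle_I=[f^*,K_x]=\gamma_A\sum_{i=1}^l\alpha_iK(x_i,x).$$

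This is (7). ■

### 3.2 Proof of Theorems

**Proof** *(Theorem 1)* Put

$$\langle f,g\rangle_I=\tfrac12\big(\langle Df,g\rangle_\mu+\langle f,Dg\rangle_\mu\big).$$

Then $0\le\langle f,f\rangle_I\le\kappa\|D\|\,\|f\|_K^2$, so Lemma 3 gives existence and (4). A convex loss makes $F$ strictly convex, which gives uniqueness. Substituting $\langle f^*,DK_x\rangle_\mu=\langle D^*f^*,K_x\rangle_\mu$ in (4) gives (5). ■

**Proof** *(Theorem 2)* The form $\langle f,g\rangle_I=(l+u)^{-2}\,\mathbf f^TL\mathbf g$ is bounded because evaluations are bounded. Lemma 3 applies, and in (7) we have

$$\langle f^*,K_x\rangle_I=(l+u)^{-2}\sum_{j=1}^{l+u}(L\mathbf f^*)_jK(x_j,x).\qquad ■$$

Both theorems are now proved. The rest of this section concerns the scope of their hypotheses.

### 3.3 Manifold Setting

Theorem 8 of BNS shows that differential operators are bounded from $\mathcal S$ to $L^2_\mu$ when the kernel is smooth. This follows from a pointwise estimate that is well known on Euclidean domains (Zhou, 2008; Steinwart and Christmann, 2008, Corollary 4.36). We include a proof.

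**Proposition 4** *Let $\mathcal M$ be a compact smooth manifold, possibly with boundary, and let $K$ be smooth on $\mathcal M\times\mathcal M$. Then every $f\in\mathcal H_K$ is smooth on $\mathcal M$. For each linear differential operator $D$ with smooth coefficients there is a constant $C_D$ such that $\sup_{\mathcal M}|Df|\le C_D\|f\|_K$.*

**Proof** Fix a chart and a multi-index $\nu$. Let $\delta^\nu$ be the corresponding iterated forward difference quotient, with step $t>0$. At the boundary we use charts in the half-space $\{z_1\ge0\}$, so that small forward steps stay in the chart.

First let $f\in\operatorname{span}\{K_z:z\in\mathcal M\}$, so that $f$ is smooth on $\mathcal M$. The reproducing property and the Cauchy–Schwarz inequality give

$$|\delta^\nu f(x)|^2=|\langle f,\delta_x^\nu K_x\rangle_K|^2\le\|f\|_K^2\;\delta_x^\nu\delta_y^\nu K(x,y)\big|_{y=x}.$$

Letting $t\downarrow0$, we obtain

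$$|\partial^\nu f(x)|^2\le\|f\|_K^2\;\partial_x^\nu\partial_y^\nu K(x,y)\big|_{y=x}. \tag{8}$$

Any $f\in\mathcal S$ is a limit in norm, and hence pointwise, of such functions $f_n$. By (8) applied to $f_n-f_m$, all derivatives of $f_n$ converge locally uniformly. So $f$ is smooth on $\mathcal M$ and satisfies (8). The same is true of any $f\in\mathcal H_K$, since $f=\Pi f$ on $\mathcal M$ and $\|\Pi f\|_K\le\|f\|_K$.

Finally, cover $\mathcal M$ by finitely many compact subsets of charts, and apply (8) to each term of $D$. ■

**Corollary 5** *Suppose in addition that $\mathcal M$ has no boundary, that $\mu$ has a smooth positive density, and that the penalty (2) is given by such an operator $D$. Then $F$ has a minimizer for every admissible loss, and every minimizer has the form (5) with $\alpha$ smooth.*

**Proof** By Proposition 4, $D$ is bounded and all functions in $\mathcal H_K$ are smooth on $\mathcal M$. Integration by parts gives (3), where $D^*$ is the formal adjoint with respect to $\mu$. This is again a differential operator with smooth coefficients. Apply Theorem 1. ■

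For example, let $\mathcal M$ be Riemannian, with $d\mu=\rho\,d\mathrm{vol}$ and $\|f\|_I^2=\int\|\nabla f\|^2d\mu$. Then $Df=D^*f=-\rho^{-1}\operatorname{div}(\rho\nabla f)$, and

$$\alpha=\frac{\gamma_I}{\gamma_A}\,\rho^{-1}\operatorname{div}(\rho\nabla f^*).$$

**Remark 3:** The corollary remains true on a manifold with boundary whenever integration by parts leaves no boundary terms. This is the case if $D$ has order at most two and all functions in $\mathcal H_K$ vanish on $\partial\mathcal M$. For the gradient penalty without boundary conditions, Lemma 3 still applies. Green's formula then adds to (5) the term

$$-\frac{\gamma_I}{\gamma_A}\int_{\partial\mathcal M}K(x,z)\,\partial_nf^*(z)\,\rho(z)\,d\sigma(z),$$

where $n$ is the outward normal and $\sigma$ is the surface measure.

### 3.4 The Role of the Adjoint

A bounded operator $D:\mathcal S\to L^2_\mu$ always has a Hilbert space adjoint $D^\dagger:L^2_\mu\to\mathcal S$. That adjoint satisfies $\langle f,Dg\rangle_\mu=\langle D^\dagger f,g\rangle_K$, with the RKHS inner product on the right. The last step of the proof in BNS sums the squares of the $L^2_\mu$ coefficients of $Df^*+D^*f^*$, so it needs (3) instead. Boundedness alone does not suffice, even for an analytic kernel and the squared loss.

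**Proposition 6** *Let $X=\mathcal M=[0,1]$ with Lebesgue measure, and let*

$$K(x,z)=e^{xz},\qquad (Df)(z)=f(z)+2zf'(z).$$

*Then $D:\mathcal S\to L^2_\mu$ is bounded and $\langle f,Df\rangle_\mu\ge0$. Take $\gamma_A=\gamma_I=1$, the squared loss, and one labeled example with $x_1\in[0,1)$ and $y_1=1$. Then the minimizer of $F$ cannot be written in the form (5), even with $\alpha\in L^1_\mu$.*

**Proof** The operator $D$ is bounded by Proposition 4, and

$$\langle f,Df\rangle_\mu=\int_0^1\big(zf(z)^2\big)'\,dz=f(1)^2.$$

Lemma 3, with $\langle f,g\rangle_I=f(1)g(1)$, gives

$$f^*(x)=ae^{x_1x}-be^x,\qquad b=f^*(1).$$

Setting $x=1$ shows that $ae^{x_1}=(1+e)b$, so $b=0$ would force $f^*=0$. But the constant function $K_0/3$ has $F(K_0/3)=2/3<1=F(0)$. Hence $b\ne0$.

Suppose that (5) holds with $\alpha$ integrable. Differentiating $n$ times at $x=0$ yields

$$(a-\alpha_1)x_1^n-b=\int_0^1z^n\alpha(z)\,dz.$$

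As $n\to\infty$, the left side tends to $-b$. The right side tends to $0$ by dominated convergence. This contradicts $b\neq0$. ■

The example does not affect the closed manifold case of BNS. Nor does it affect their algorithms, which rest on Theorem 2.

## 4. Related Work and Connections to Other Proofs

**The eigenfunction proof** (Belkin et al., 2006): This is the only earlier proof of (5) that we know of. The exposition of Melas-Kyriazi (2020, Section 5.2) follows it. The density in Theorem 1(c) is implicit in its coefficient formulas. Table 1 compares the two arguments.

Table 1: What each step requires

| Step | BNS | This paper |
|---|---|---|
| Existence | Compactness of RKHS balls in the uniform norm, via Sobolev embeddings | Minimization in dimension at most $l$ |
| Finite sum | Mercer expansion and differentiation in each coefficient | Pairing $f^*$ with $K_x$ |
| Integral term | Spectral description of the range of the integral operator | The same pairing |
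| Nonsmooth loss | A limiting argument, indicated but not carried out | No further step |
| Differential operators | Operator square roots and Sobolev spaces | Cauchy–Schwarz on difference quotients |

**Modified inner products** (Sindhwani et al., 2005; Saitoh, 2007): This work is the closest to ours. Sindhwani et al. add a data-dependent term to the RKHS inner product, which reduces semi-supervised learning to supervised learning with a new kernel. For a finite point cloud, they compute that kernel by pairing it with the original one and solving a linear system. Saitoh characterizes the kernel of a Tikhonov norm by a similar equation. Lemma 3 uses the same two devices. We observe that for a continuous marginal the resulting equation does not have to be solved, since it is already the desired representation.

**Classical and abstract Representer theorems** (Kimeldorf and Wahba, 1971; Schölkopf et al., 2001): The projection step in Lemma 3 is the classical one, carried out in the modified inner product. The extensions of Dinuzzo and Schölkopf (2012) and Minh et al. (2016) concern finitely many functionals or sample points. Diwale and Jones (2018) allow operators with infinite dimensional range. Their approach through orthogonal complements leads to closed subspaces, and so does not supply the density in (5).

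**Derivative penalties** (Zhou, 2008; Cabannes et al., 2021): These papers use derivatives of the kernel to represent gradient penalties. For sampled penalties they obtain finite expansions in the kernel and its derivatives.

## 5. Conclusions and Further Directions

Both Representer theorems for manifold regularization are instances of the identity (7). The form of the solution can be read from $\langle f^*,K_x\rangle_I$. It is a finite sum for a graph, an integral for a closed manifold, and an integral plus a boundary term for the gradient penalty on a manifold with boundary.

One question remains. Remark 2 gives a criterion for (5) in terms of the minimizer. It would be useful to have a necessary and sufficient condition, stated directly in terms of $D$, $K$ and $\mu$, for (5) to hold for all labeled data.
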